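\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Communication lower bounds for steering leaderless networks to a Cournot-Nash equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pricing controller of De Persis and Monshizadeh steers a second-order network with a linear-quadratic market to its Cournot-Nash equilibrium. It uses one real signal per link, but every node must be told the slope of the aggregate demand. We ask what it costs to remove this information if the nodes run identical time-invariant laws and the exact equilibrium must remain globally asymptotically stable. No fixed number of signals suffices. On a ring whose size $n$ is a power of two, every locally Lipschitz law needs at least $\frac12\log_2 n$ of them, even if $n$ is known. For continuously differentiable laws that treat neighbors alike and have a Hurwitz closed-loop linearization, we find the minimum on regular graphs of degree at least two, for nodes of equal inertia and damping. It is the number of distinct Laplacian eigenvalues of the graphs to be served, which is exponential in $n$ for an unknown cubic graph. By contrast, four signals and an upper bound on $n$ suffice on every connected graph if several equilibria are allowed and a null set of initial states is discarded.
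\end{abstract}

\section{Introduction}
Feedback controllers that settle a physical network at an economically meaningful operating point have been studied extensively, above all for power grids \cite{trip,dorfler,simpson,belgioioso}. For economic dispatch very little communication is needed. Each node integrates its frequency deviation and averages one number, a price, with its neighbors.

De Persis and Monshizadeh \cite{dpm} showed that this architecture can also reach the Cournot-Nash equilibrium of a linear-quadratic market. Their gains depend on one global parameter, the slope $\alpha^*$ of the inverse aggregate demand. When $\alpha^*$ is unavailable, they suggest estimating it with a second signal and the number $n$ of nodes, and they test the resulting loop numerically \cite[Remark 7]{dpm}.

Exact methods for computing such an aggregate without a leader are mainly of two kinds. Integral estimators \cite{freeman,kia}, including the one in \cite{dpm}, use few signals but have a continuum of equilibria on graphs with cycles, so asymptotic stability is lost. Finite-time consensus methods \cite{sundaram,sandryhaila,hjov} can be realized as stable cascades, but the number of signals then grows with the network.

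This paper shows that no design has both advantages. We consider controllers whose nodes run the same time-invariant law, with any finite number of states, and which make the exact Cournot-Nash equilibrium globally asymptotically stable. Theorem~\ref{t:top} proves that on a ring whose size is divisible by $2^J$, every such locally Lipschitz controller sends at least $J/2$ real signals in each direction of each link. Theorem~\ref{t:smooth} gives the exact minimum on regular graphs, for nodes of equal inertia and damping and for $C^1$ laws that treat neighbors alike and yield a Hurwitz Jacobian. Theorem~\ref{t:four} shows that four signals suffice once uniqueness of the equilibrium is given up and a null set of initial states is excluded. The competitive equilibrium needs one signal and no global parameter, so the lower bounds separate Cournot competition from welfare maximization.

The closest lower bounds that we know of concern other models. Symmetry arguments for anonymous networks go back to \cite{angluin}, and \cite{hot} studies what they can compute with bounded discrete memory. Cutting and rejoining stable configurations, an idea that we borrow, gives logarithmic bounds on the number of \emph{bits} in silent self-stabilization \cite{dolev}. Such counting says nothing about real signals, since one real number can carry any number of bits. Bounds on the \emph{dimension} of messages \cite{mount,abelson} measure the information that must cross a cut. For our problem that dimension stays bounded, as Theorem~\ref{t:four} confirms. The growth found here comes from requiring a unique equilibrium, which we exploit through the Borsuk--Ulam theorem. The role of distinct eigenvalues is well known for linear finite-time consensus \cite{sandryhaila,hjov}, and our matching upper bound is that construction. The new part of Theorem~\ref{t:smooth} is the converse for nonlinear controllers with link states, in feedback with a physical network.

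Section~\ref{s:model} describes the market, the network and the controllers. Section~\ref{s:main} states and proves the three theorems. Section~\ref{s:case} applies them to the example of \cite{dpm}, and Section~\ref{s:concl} concludes.

\section{Cournot competition on a network}\label{s:model}

\subsection{Linear-quadratic markets}
We use the model of \cite{dpm}. Node $i\in\{1,\dots,n\}$ hosts a producer with cost $\frac12Q_{gi}P_{gi}^2+b_{gi}P_{gi}$ and a consumer who responds to the local price $p_i$ with the demand
\[
P_{di}=g_i(b_{di}-p_i),\qquad g_i:=Q_{di}^{-1}.
\]
The \emph{local data} are $\mu_i=(Q_{gi},b_{gi},Q_{di},b_{di})\in\R^4_{>0}$. Put $g=\col(g_i)$ and $\alpha^*=1/\ones^\top g$. The Cournot-Nash equilibrium for the associated affine price function is the solution of
\begin{equation}\label{e:cn}
P_{gi}^\star=\frac{p^\star-b_{gi}}{\alpha^*+Q_{gi}},\qquad
\sum_iP_{gi}^\star=\sum_i g_i(b_{di}-p^\star).
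\end{equation}
A market is \emph{admissible} if $\max_ib_{gi}<p^\star<\min_ib_{di}$, which is the condition of \cite[Theorem 2]{dpm}. Admissible markets form an open set. A market is \emph{uniform} if all $\mu_i$ coincide.

\subsection{Network dynamics}
With relative angles $\zeta\in\R^{n-1}$ and frequency deviations $y\in\R^n$, the network is
\begin{equation}\label{e:net}
\dot\zeta=E^\top y,\quad M\dot y=-Dy-E\nabla H(\zeta)+P_g-P_d .
\end{equation}
Here $M,D$ are positive diagonal matrices and $E^\top=[\,I_{n-1}\ \ {-\ones}\,]$.

\begin{assum}\label{a:H}
The function $H$ is $C^2$, $\nabla^2H$ is positive definite, $\nabla H(0)=0$, and $\nabla H$ is onto.
\end{assum}

This assumption is in force throughout. It holds, for instance, for linear lines on a connected graph. Its last part ensures that every balanced injection is feasible.

\subsection{Leaderless controllers}
The nodes communicate over a connected undirected graph with Laplacian $L$ and neighbor sets $\mathcal N_i$. Node $i$ holds a state $z_i$ and link states $w_i=(w_{ij})_{j\in\mathcal N_i}$, in Euclidean spaces of any finite dimension. It sends $m_{ij}\in\R^q$ to neighbor $j$ and receives $r_{ij}=m_{ji}$. With $m_i=(m_{ij})_j$ and $r_i=(r_{ij})_j$, the law is
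\begin{subequations}\label{e:law}
\begin{align}
(\dot z_i,\dot w_i)&=f(z_i,w_i,r_i,y_i,\mu_i),\\
m_i&=c(z_i,w_i,y_i,\mu_i),\\
(p_i,P_{gi})&=h(z_i,w_i,r_i,y_i,\mu_i).
\end{align}
\end{subequations}
The maps $f,c,h$ are locally Lipschitz and are the same at all nodes of the same degree. They may be designed with full knowledge of $n$, of the network \eqref{e:net}, and of the communication graphs to be served. We call $q$ the \emph{number of signals}. On a ring, the neighbors of $i$ are listed as $(i-1,i+1)$, so the law may tell left from right. A law is \emph{isotropic} if it commutes with permutations of the neighbors.

\begin{definition}
A closed-loop equilibrium is a \emph{Cournot equilibrium} if $y=0$ and $(p_i,P_{gi})=(p^\star,P_{gi}^\star)$ for all $i$. A law \eqref{e:law} is a \emph{regulator} on a communication graph if, for every admissible market, the closed loop has a globally asymptotically stable Cournot equilibrium. It is an \emph{exponential regulator} if, in addition, $f,c,h$ are $C^1$ and the closed-loop Jacobian at that equilibrium is Hurwitz.
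\end{definition}

With unit time constants and weights, the controller of \cite{dpm} is
\begin{equation}\label{e:price}
\dot p_i=-(k_i+g_i)y_i-(Lp)_i,\quad P_{gi}=k_i(p_i-b_{gi}).
\end{equation}
The local choice $k_i=1/Q_{gi}$ yields the competitive equilibrium. The Cournot choice $k_i^*=1/(\alpha^*+Q_{gi})$ is not of the form \eqref{e:law}, because $\alpha^*$ is not local. Our constructions feed \eqref{e:price} with an estimate $s_i$ of $1/\alpha^*$ through
\begin{equation}\label{e:gain}
k_i=\vartheta(s_i/g_i)\,\frac{s_i}{1+Q_{gi}s_i}.
\end{equation}
Here $\vartheta:\R\to[0,1]$ is smooth, vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. We set $k_i=0$ wherever the first factor vanishes. Thus $k_i$ is smooth, and $k_i=k_i^*$ when $s_i=1/\alpha^*$.

\begin{lem}\label{l:cascade}
Let $s$ be a locally Lipschitz output of an autonomous $C^1$ system, called the estimator. Suppose that the estimator has an equilibrium with a Hurwitz Jacobian at which $s=\ones/\alpha^*$. Together with \eqref{e:net}, \eqref{e:price} and \eqref{e:gain}, it gives an asymptotically stable Cournot equilibrium. This equilibrium attracts every solution whose estimator state converges to the given one. If the output is $C^1$, the closed-loop Jacobian is Hurwitz.
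\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\section{The number of signals}\label{s:main}

\subsection{A lower bound for all regulators on a ring}

\begin{theorem}\label{t:top}
Let the communication graph be a ring with $n\ge3$ nodes, and let $2^J$ divide $n$. For any network \eqref{e:net}, every regulator satisfies $q\ge J/2$.
\end{theorem}

The proof uses markets that look the same to the physical network. Fix common cost coefficients $Q_g,b_g$ and put $\bar p=b_g+Q_g+1/n$. Given a \emph{word} $u\in\R^k$ whose length $k$ divides $n$, repeat it around the ring and define the market $u$ by
\[
g_i=1+u_i,\qquad b_{di}=\bar p+1/g_i .
\]
Choose $\delta>0$ so that all these markets with $\|u\|_\infty<\delta$ are admissible. Only such words are used below.

At the price $\bar p$ every consumer demands one unit. By \eqref{e:cn}, the equalities $(p^\star,P^\star_{gi})=(\bar p,1)$ hold for all $i$ if and only if $\alpha^*=1/n$, that is, if and only if $u$ has zero sum. In that case all net injections vanish, so the equilibrium has $(\zeta,y)=0$.

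For a zero-sum word $u$, let
\[
e(u)=(m_{01},m_{10})\in\R^{2q}
\]
be the equilibrium messages on the link between the nodes $0\equiv n$ and $1$. We write $ab$ for the concatenation of two words.

\begin{lem}\label{l:split}
For each length, the map $e$ is continuous on zero-sum words. Moreover, let $a,b\in\R^k$, where $2k$ divides $n$, and let $ab$ have zero sum. If $e(ab)=e(ba)$, then $a$ and $b$ have zero sum and $e(a)=e(b)$.
\end{lem}

\begin{proof}
An asymptotically stable equilibrium of a locally Lipschitz vector field has topological index $\pm1$ \cite[\S52]{kz}. Hence, for any small ball around it, every sufficiently close vector field has a zero in that ball. A regulator has only one equilibrium for each admissible market. This equilibrium is therefore continuous in the market, and so is $e$.

Take the equilibrium for the market $ab$, and give node $i$ the data and controller states of node $i+k$. The laws are identical, $(\zeta,y)=0$, and all injections vanish. The result is thus an equilibrium for the market $ba$. By uniqueness,
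\[
e(ba)=(m_{k,k+1},m_{k+1,k}),
\]
where the right side is evaluated in the market $ab$.

Now suppose that $e(ab)=e(ba)$, and repeat the data and states of nodes $1,\dots,k$ around the ring. A copy of node $1$ receives $m_{k,k+1}=m_{01}$ from its left. A copy of node $k$ receives $m_{10}=m_{k+1,k}$ from its right. So every copy receives the same messages as its original, is at rest, and outputs $(\bar p,1)$. With $(\zeta,y)=0$, this is an equilibrium for the market $a$. By uniqueness it is the Cournot equilibrium of that market. Hence $a$ has zero sum and $e(a)=e(ab)$. Exchanging $a$ and $b$ gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:top}]
For $t\in\R^J$, define words $u^j(t)$ of length $2^j$ by a doubling of Prouhet--Thue--Morse type. Start from $u^0=(0)$ and set
\[
a^j=u^{j-1}+t_j\ones,\qquad u^j=a^j(-a^j).
\]
Each $u^j$ is linear in $t$, has zero sum, and satisfies $\|u^j\|_\infty\le\|t\|_1$. On a small sphere centered at the origin of $\R^J$, the map
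\[
t\mapsto e(u^J(t))-e(-u^J(t))\in\R^{2q}
\]
is continuous and odd. The Borsuk--Ulam theorem \cite{matousek} states that a continuous odd map from a sphere in $\R^J$ to a Euclidean space of smaller dimension has a zero. So if $2q<J$, some $t\neq0$ satisfies $e(u^J)=e(-u^J)$.

Suppose that $e(u^j)=e(-u^j)$ for some $j\ge1$. Since $-u^j=(-a^j)a^j$, Lemma~\ref{l:split} applies. It shows that $a^j$ has zero sum, so $t_j=0$ and $a^j=u^{j-1}$. It also gives $e(u^{j-1})=e(-u^{j-1})$. Descending from $j=J$ yields $t=0$, a contradiction.
\end{proof}

\begin{remark}
All equilibria in the proof have the same values of $\zeta,y,p,P_g,P_d$. The bound therefore persists if $f$ receives these entire vectors at every node. Global attraction was used only to make the equilibrium unique.
\end{remark}

\begin{remark}
The estimator of \cite[Remark 7]{dpm} gives $q=2$, but adding a circulation to its link states produces another equilibrium. By Theorem~\ref{t:top}, no modification with a bounded number of signals turns it into a regulator on all rings. Exactness matters here. The stable estimator $\dot s=-(I+\gamma L)s+ng$ also gives $q=2$, and its steady-state error is $O(1/\gamma)$.
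\end{remark}

\subsection{The exact number for exponential regulators}
For a family $\mathcal F$ of connected graphs on $n$ nodes, let $\Sigma(\mathcal F)$ be the set of all their Laplacian eigenvalues, including zero.

\begin{theorem}\label{t:smooth}
Let $\mathcal F$ be a nonempty family of connected graphs on $n$ nodes.
\begin{enumerate}
\item There is an isotropic law with $q=|\Sigma(\mathcal F)|$ that is an exponential regulator on every graph of $\mathcal F$, for every network \eqref{e:net}.
\item Suppose that all graphs of $\mathcal F$ are $d$-regular with $d\ge2$, and that $M$ and $D$ are multiples of the identity. Then every isotropic law that is an exponential regulator on all graphs of $\mathcal F$ has $q\ge|\Sigma(\mathcal F)|$.
\end{enumerate}
\end{theorem}

The lower bound rests on a fact about matrix pencils.

\begin{lem}\label{l:pencil}
Let $\mathcal P(\lambda)$ be a square matrix of order $\ell+2$ that is affine in $\lambda$ and depends on $\lambda$ in at most $q$ columns. Let $A(\lambda)$ be its leading $\ell\times\ell$ block. Assume the following.
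\begin{enumerate}
\item[(a)] For $N\ge1$ distinct nonzero numbers $\lambda_j$, the matrix $A(\lambda_j)$ is invertible and $\rank\mathcal P(\lambda_j)=\ell$.
\item[(b)] $\rank A(0)\ge\ell-1$, and $\mathcal P(0)\col(Z,I_2)=\col(0,\Delta)$ for some $Z$ and some invertible $2\times2$ matrix $\Delta$.
\end{enumerate}
Then $q\ge N+1$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
Let $\lambda_1,\dots,\lambda_N$ be the nonzero elements of $\Sigma(\mathcal F)$. For part 1, we realize the polynomial filter of finite-time consensus \cite{sandryhaila,hjov} as the cascade
\begin{equation}\label{e:filter}
s^0=ng,\qquad \dot s^j=-s^j+(I-L/\lambda_j)s^{j-1},
\end{equation}
where $j=1,\dots,N$, and put $s=s^N$. This linear system is Hurwitz. Since $\prod_j(I-L/\lambda_j)=\ones\ones^\top/n$, its equilibrium has $s=\ones/\alpha^*$. Node $i$ sends $s_i^0,\dots,s_i^{N-1}$ and $p_i$, and Lemma~\ref{l:cascade} applies. We prove part 2 in five steps.

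\emph{Step 1: a synchronous equilibrium.} Fix a uniform admissible market. Consider the states with $\zeta=0$ in which all $y_i$ are equal, all $z_i$ are equal and all $w_{ij}$ are equal. They form an invariant subspace, on which the dynamics are the same for all graphs of $\mathcal F$. By global attraction, the equilibrium lies in this subspace and is the same for all these graphs. By the implicit function theorem and uniqueness, on each graph the equilibrium is a $C^1$ function of the market.

\emph{Step 2: linearization.} We linearize the equilibrium equations, set the variation of $y$ to zero, and denote variations by the names of the variables. The costs stay fixed, and $\delta_i\in\R^2$ is the variation of $(Q_{di},b_{di})$. Split each link quantity as $w_{ij}=\bar w_i+w^\circ_{ij}$, where $\bar w_i$ is the mean over $j\in\mathcal N_i$.

A linear map that commutes with permutations of the neighbors acts separately on means and deviations, and it applies the same matrix to each deviation. The controller equations therefore take the form
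\begin{gather}
A_\circ w^\circ_{ij}+B_\circ r^\circ_{ij}=0,\qquad m^\circ_{ij}=C_\circ w^\circ_{ij},\label{e:dev}\\
\Phi(z_i,\bar w_i,\bar m_i,\bar r_i,\delta_i)=0,\label{e:mean}
\end{gather}
with outputs $(p_i,P_{gi})=\Psi(z_i,\bar w_i,\bar r_i,\delta_i)$. The maps $\Phi,\Psi$ are linear, and $\Phi$ has $\ell=\dim z_i+\dim w_{ij}+q$ components. None of these maps depends on the node or the graph.

The matrix $E\nabla^2H(0)$ has image $\ones^\perp$, so any zero-sum variation of the injections can be absorbed by a variation of $\zeta$. The closed-loop Jacobian is invertible. This gives the following principle.

\smallskip
$(*)$ A solution of \eqref{e:dev}--\eqref{e:mean} with $r_{ij}=m_{ji}$, whose injection variations sum to zero, is the derivative of the equilibrium in the direction $(\delta_i)_i$. In particular, it vanishes if all $\delta_i=0$.
\smallskip

\emph{Step 3: cycles.} Since $d\ge2$, each graph has a cycle. It therefore has a nonzero circulation $\eta$, that is, $\eta_{ij}=-\eta_{ji}$ and $\sum_j\eta_{ij}=0$. Suppose that $A_\circ w+B_\circ r=0$ and $C_\circ w+r=0$. Then $w_{ij}=\eta_{ij}w$ and $m_{ij}=\eta_{ij}C_\circ w$, with $z_i=0$ and $\delta_i=0$, solve \eqref{e:dev}--\eqref{e:mean} with zero outputs. By $(*)$, $w=0$, and hence $r=0$.

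The square system just considered is thus invertible. So there are matrices $W,U$ such that, with $S:=C_\circ W$,
\begin{equation}\label{e:WU}
A_\circ W+B_\circ U=0,\qquad S+U=I_q .
\end{equation}

\emph{Step 4: the pencil.} Let $Lv=\lambda v$ with $v\neq0$, for a graph of $\mathcal F$. Put $v^\circ_{ij}=v_j-(1-\lambda/d)v_i$, so that $\sum_{j\in\mathcal N_i}v^\circ_{ij}=0$. To $X=(z,w,\sigma)\in\R^\ell$, where $\sigma\in\R^q$, and $\delta\in\R^2$ we associate
\begin{equation}\label{e:mode}
\begin{aligned}
z_i&=v_iz, & w_{ij}&=v_iw+v^\circ_{ij}W\sigma,\\
\delta_i&=v_i\delta, & m_{ij}&=v_iU\sigma+v_jS\sigma .
\end{aligned}
\end{equation}
Then $m^\circ_{ij}=v^\circ_{ij}S\sigma$ and $r^\circ_{ij}=v^\circ_{ij}U\sigma$, so \eqref{e:dev} follows from \eqref{e:WU}. The left side of \eqref{e:mean} and the outputs are $v_i$ times the two blocks of
\[
\mathcal P(\lambda)\begin{bmatrix}X\\ \delta\end{bmatrix}:=
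\begin{bmatrix}
\Phi(z,w,\sigma-\frac\lambda dS\sigma,\sigma-\frac\lambda dU\sigma,\delta)\\[2pt]
\Psi(z,w,\sigma-\frac\lambda dU\sigma,\delta)
\end{bmatrix}.
\]
This pencil is the same for all graphs of $\mathcal F$, and $\lambda$ occurs only in the $q$ columns of $\sigma$.

\emph{Step 5: the hypotheses of Lemma~\ref{l:pencil}.} Let $\lambda\ne0$. The injection variations of \eqref{e:mode} are proportional to $v$, so they sum to zero.

Suppose that $A(\lambda)X=0$ and take $\delta=0$. By $(*)$, the variation \eqref{e:mode} vanishes. Hence $z=0$ and $w=0$, and $m_{ij}+m_{ji}=(v_i+v_j)\sigma=0$ on every link. This gives $\sigma=0$ unless $v_i=-v_j$ on every link. In that case the graph is bipartite, and $m_{ij}=0$ gives $U\sigma=S\sigma$. Let $\eta_{ij}=\eta_{ji}$ alternate between $1$ and $-1$ along an even cycle and vanish elsewhere. Then $w_{ij}=\eta_{ij}W\sigma$ and $m_{ij}=\eta_{ij}S\sigma$ solve \eqref{e:dev} and have zero means. By $(*)$, $S\sigma=0$, so again $\sigma=0$. Thus $A(\lambda)$ is invertible.

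For any $\delta$ we can now choose $X$ so that \eqref{e:mean} holds. By $(*)$, the outputs are the derivatives of $(p^\star,P_{gi}^\star)$ in the direction $(v_i\delta)_i$. With identical costs, $p^\star$ and $P_{gi}^\star$ are symmetric functions of the consumers' data. Since $\ones^\top v=0$, these derivatives vanish. Hence $\mathcal P(\lambda)$ has a two-dimensional kernel, which proves (a).

For (b), take $\lambda=0$ and $v=\ones$. If $\ker A(0)$ had dimension at least two, it would contain a nonzero vector with zero injection variation, contrary to $(*)$. Next, Step 1 applies to every nearby uniform market. Differentiating its equilibrium $(z_i,w_{ij},m_{ij})$ with respect to the common data $(Q_d,b_d)$ gives $Z$, with
\[
\Delta=\partial(p^\star,P_g^\star)/\partial(Q_d,b_d).
\]
This matrix is invertible, because \eqref{e:cn} supplies the smooth inverse
\[
Q_d=n\Big(\frac{p^\star-b_g}{P_g^\star}-Q_g\Big),\qquad b_d=p^\star+Q_dP_g^\star .
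\]
Lemma~\ref{l:pencil} now gives $q\ge N+1=|\Sigma(\mathcal F)|$.
\end{proof}

\begin{lem}\label{l:count}
For all sufficiently large even $n$, the connected cubic graphs on $n$ nodes have at least $2^{n/5}$ distinct Laplacian eigenvalues in total.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{corollary}
Let $n\ge3$, and let $M,D$ be multiples of the identity. The least number of signals of an isotropic exponential regulator is $2$ on the complete graph and $\lfloor n/2\rfloor+1$ on the ring. If one law must serve all connected cubic graphs on $n$ nodes, with $n$ even and sufficiently large, it is at least $2^{n/5}$.
\end{corollary}

\begin{remark}\label{r:diff}
Call a law \emph{diffusive} if it has no link states, sends the same vector $m_i$ to all neighbors, and depends on the graph only through $\sum_j\rho_{ij}(m_i-m_j)$, where $\rho_{ij}=\rho_{ji}>0$ are link weights. This is the structure of the pricing mechanism in \cite{dpm}. For diffusive laws, part 2 holds for any family of connected weighted graphs, regular or not. Indeed, Step 1 is unchanged, and \eqref{e:mode} is replaced by $z_i=v_iz$, $m_i=v_i\sigma$. The coupling term becomes $\lambda v_i\sigma$, and Step 5 goes through without cycles, since $z=0$ and $\delta=0$ force $\sigma=0$. In particular, no finite $q$ serves an open set of weights.
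\end{remark}

\begin{remark}\label{r:lip}
The exponential bound needs differentiability. A Lipschitz regulator with $2n-1$ signals serves all connected graphs on $n$ nodes, by an idea related to \cite{sundaram}. A cascade like \eqref{e:filter} with $2n-2$ signals gives node $i$ the vector $((L^jg)_i)_{j=0}^{2n-2}$. For each choice of graph and node, this vector lies in a fixed subspace. For any two choices, the filter polynomial of the two graphs has degree at most $2n-2$. It gives one linear functional that returns $\ones^\top g$ on both subspaces. So $\ones^\top g$ is a well-defined Lipschitz function on the finite union of these subspaces. Any Lipschitz extension of it can be used as $s_i$ in Lemma~\ref{l:cascade}.
\end{remark}

\subsection{Four signals for almost all initial states}
If several equilibria are allowed, the nodes can use their initial states to elect a leader. Let $\varphi(x)=x/(1+x^2)$, applied entrywise, and consider
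\begin{subequations}\label{e:four}
\begin{align}
\dot\xi&=-L\varphi(\xi)-\varepsilon(\xi-2\cdot\ones),\label{e:elect}\\
\dot\eta&=-(L+\Lambda)\eta+g,\\
\dot s&=-(L+\Lambda)s+\Lambda\eta,
\end{align}
\end{subequations}
where $\Lambda=\diag(\vartheta(\xi_i))$. Equation \eqref{e:elect} is a graph version of the Cahn--Hilliard--Oono equation of phase separation \cite{oono}. Its nonlinearity is chosen so that one node collects most of the mass. Node $i$ sends $\varphi(\xi_i)$, $\eta_i$, $s_i$ and $p_i$.

\begin{theorem}\label{t:four}
For every $\bar n$ there is $\varepsilon>0$ with the following property. Take $2\le n\le\bar n$, any connected communication graph, any network \eqref{e:net} and any admissible market. Then the closed loop with \eqref{e:price}, \eqref{e:gain} and \eqref{e:four} has $n$ Cournot equilibria with Hurwitz Jacobians. Outside a set of initial states of Lebesgue measure zero, every solution converges to one of them.
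\end{theorem}

\begin{proof}
Put $\nu=\ones^\top\xi/n-2$ and
\[
F_\varepsilon(\xi)=\tfrac12\sum_i\ln(1+\xi_i^2)+\tfrac\varepsilon2\,\xi^\top L^+\xi,
\]
where $L^+$ is the pseudoinverse. Then \eqref{e:elect} reads $\dot\xi=-L\nabla F_\varepsilon-\varepsilon\nu\ones$, and $\dot\nu=-\varepsilon\nu$. Since $|\varphi|\le\frac12$, its solutions are bounded and
\[
\tfrac{d}{dt}\big(F_\varepsilon+n|\nu|\big)\le-\nabla F_\varepsilon^\top L\nabla F_\varepsilon-\tfrac12\varepsilon n|\nu| .
\]
So every solution approaches the set of equilibria. These are the critical points of $F_\varepsilon$ on the hyperplane $\nu=0$.

At an equilibrium, a node that minimizes $\varphi(\xi_i)$ has $(L\varphi(\xi))_i\le0$, and hence $\xi_i\ge2$. The minimum is thus positive, so all entries of $\xi$ are positive. All equilibria therefore lie in the compact simplex $\{\xi\ge0,\ \nu=0\}$.

Consider a critical point of $F_0$ on the hyperplane. All $\varphi(\xi_i)$ are equal. If $x\ge2$ is the largest entry, then some $k\ge1$ entries equal $x$, the others equal $1/x$, and
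\begin{equation}\label{e:mass}
kx+(n-k)/x=2n .
\end{equation}
There are finitely many such points. At each of them, $\nabla^2F_0$ is a positive multiple of a diagonal matrix with $k$ entries $-1$ and $n-k$ entries $x^2$. Its restriction to $\ones^\perp$ is singular only if the reciprocals of these entries sum to zero, that is, $kx=(n-k)/x$. By \eqref{e:mass} this would give $2n=2(n-k)/x<n$. So every critical point is nondegenerate.

For $k\ge2$, the difference of two large coordinates is a negative direction. For $k=1$, we have $x=n+\sqrt{n^2-n+1}>3$. The restricted Hessian is then positive definite, because $u\perp\ones$ implies $u_1^2\le(n-1)\sum_{j>1}u_j^2$, and $x^2>n-1$.

By compactness and the implicit function theorem, for small $\varepsilon$ the equilibria of \eqref{e:elect} are exactly the continuations of these points, with the same Hessian signatures. One $\varepsilon$ serves the finitely many graphs with at most $\bar n$ nodes. The Jacobian of \eqref{e:elect} has the eigenvalue $-\varepsilon$ and the eigenvalues of $-L\nabla^2F_\varepsilon$ on $\ones^\perp$. The latter are real, with signs opposite to those of the restricted Hessian. Hence the $n$ equilibria with $k=1$ have Hurwitz Jacobians. The others are hyperbolic and unstable, so their stable manifolds are null sets. As there are finitely many equilibria, almost every solution converges to one with $k=1$.

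For small $\varepsilon$, such a limit has one entry $\xi_{i_0}>1$ and all others below $\frac12$. After a finite time, $\Lambda$ is therefore constant, with the single nonzero entry $\Lambda_{i_0i_0}=1$. Then $L+\Lambda$ is positive definite, so $(\eta,s)$ converges. Summing the equations for $\eta$ gives $\eta_{i_0}=\ones^\top g$ in the limit, and so $s=\ones/\alpha^*$. The Jacobian of \eqref{e:four} at this equilibrium is block triangular and Hurwitz. Lemma~\ref{l:cascade} completes the proof.
\end{proof}

\begin{remark}
An upper bound on $n$ would not be enough for a regulator, whatever $q$ is. This is the covering argument of \cite{angluin}. For a uniform market on a ring, the unique equilibrium is the same at every node. It is then also an equilibrium on a ring of another size, where $\alpha^*$ is different.
\end{remark}

\section{Case study}\label{s:case}
The four-area system of \cite[Section IV]{dpm} has $Q_d=\diag(1.5,2.25,3.6,6)$, so $g=(12,8,5,3)/18$ and $\alpha^*=9/14$. Its communication graph is a path, with Laplacian eigenvalues $0$, $2-\sqrt2$, $2$ and $2+\sqrt2$. The cascade \eqref{e:filter} converges to
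\[
(I-\tfrac12L)(I-2L+\tfrac12L^2)\,4g=\tfrac{14}{9}\ones .
\]
Together with the price, it uses four signals. By Remark~\ref{r:diff}, no diffusive law with three signals is an exponential regulator on this graph for all inertias and dampings.

If the areas communicate along their four transmission lines, the graph is a ring with distinct eigenvalues $0,2,4$. Three signals are then necessary and sufficient among isotropic exponential regulators for all inertias and dampings, with or without link states. These statements concern lines that satisfy Assumption~\ref{a:H}, such as the linearized lines of that example.

\section{Conclusions}\label{s:concl}
The single global parameter in the pricing mechanism of \cite{dpm} cannot be replaced by a bounded number of signals if the nodes run identical laws and the exact equilibrium is to remain globally asymptotically stable. For isotropic exponential regulators on regular graphs, with equal inertias and dampings, we found the exact number. Four signals suffice once uniqueness and a null set of initial states are given up. For Lipschitz regulators on rings the answer is not yet sharp. When $n$ is a power of two it lies between $\frac12\log_2n$ and $n/2+1$, and Theorem~\ref{t:top} gives no bound for odd $n$.

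\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:cascade}]
Let $\bar\zeta$ solve $E\nabla H(\bar\zeta)=P_g^\star-P_d^\star$, where $P_d^\star$ is the demand at the price $p^\star$. Put $\tilde p=p-p^\star\ones$, $K=\diag(k_i)$ and $K^*=\diag(k_i^*)$. We use the Lyapunov function of \cite{dpm},
\[
V=\tfrac12y^\top My+\tfrac12|\tilde p|^2+H(\zeta)-H(\bar\zeta)-\nabla H(\bar\zeta)^\top(\zeta-\bar\zeta).
\]
It is convex with a unique minimizer, so its sublevel sets are bounded. Along solutions, for some constant $C$,
\begin{align*}
\dot V&=-y^\top Dy-\tilde p^\top L\tilde p+y^\top(K-K^*)(p^\star\ones-b_g)\\
&\le-\tfrac12y^\top Dy-\tilde p^\top L\tilde p+C\|K-K^*\|^2 .
\end{align*}
If the estimator converges to the given equilibrium, it does so exponentially. The last term is then integrable, so $V$ has a finite limit and the solution is bounded.

On its $\omega$-limit set, $K=K^*$ and $V$ is constant. Hence $y=0$ and $\tilde p=a\ones$ for a scalar $a$, and by invariance
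\[
E(\nabla H(\zeta)-\nabla H(\bar\zeta))=a(K^*\ones+g).
\]
Multiplying by $\ones^\top$ gives $a=0$, and then $\zeta=\bar\zeta$. This proves convergence.

The same argument, applied to the linearization with $K=K^*$, shows that the $(\zeta,y,p)$ block is Hurwitz. The closed loop is thus a Lipschitz cascade of locally exponentially stable systems, and is locally exponentially stable. In the $C^1$ case, its Jacobian is block triangular with Hurwitz diagonal blocks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pencil}]
Suppose that $q\le N$. Every minor of $\mathcal P(\lambda)$ is then a polynomial of degree at most $N$. By (a), the adjugate vanishes at each $\lambda_j$, so
\[
\adj\mathcal P(\lambda)=\prod_{j=1}^N(1-\lambda/\lambda_j)\,\adj\mathcal P(0).
\]
By Jacobi's formula, each $\lambda_j$ is at least a double zero of $\det\mathcal P$. Since $2N>N$, the determinant vanishes identically. It follows that $(\adj\mathcal P(0))\mathcal P(\lambda)=0$ for all $\lambda$.

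By (b), $\rank\mathcal P(0)=\rank A(0)+2\ge\ell+1$. So $\adj\mathcal P(0)$ has a nonzero row $(a^\top,b^\top)$, with $b\in\R^2$. Applying this row to $\mathcal P(0)\col(Z,I_2)$ gives $b^\top\Delta=0$, so $b=0$. But then $a\neq0$ and $a^\top A(\lambda_1)=0$, which contradicts (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:count}]
Write $n=3k+2+4j$ with $k$ even and $j\in\{0,1,2\}$. Take two copies of a tree $T$ with $k$ vertices and maximum degree at most three. For each vertex $x$, add $3-\deg x$ new vertices, each joined to both copies of $x$. This adds $k+2$ vertices, which we join by a perfect matching. Insert into $j$ of the matching edges a copy of $K_4$ minus an edge, attached at its two vertices of degree two. The result is a connected cubic graph on $n$ vertices.

Let $v$ be an adjacency eigenvector of $T$ with eigenvalue $\theta$. The vector equal to $v$ on one copy, $-v$ on the other and zero elsewhere is a Laplacian eigenvector with eigenvalue $3-\theta$. It therefore suffices to find many such trees with distinct spectral radii.

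Let $B$ be the complete binary tree with five levels and root $x_0$. It has $31$ vertices and spectral radius $2\sqrt2\cos(\pi/6)=\sqrt6$. Put $a=\lfloor(k-32)/3\rfloor$ and $l=k-31-a\ge2a+1$. Attach a path $x_1,\dots,x_l$ to $x_0$, and attach one leaf to each of $a$ vertices chosen from $x_1,\dots,x_{2a}$. Let $\beta_i\in\{0,1\}$ record whether $x_i$ was chosen.

This tree has $k$ vertices, spectral radius $\theta>\sqrt6$, and a positive eigenvector $v$ for $\theta$. With $t_i=\theta v(x_i)/v(x_{i-1})$, the eigenvalue equations give
\[
t_l=1,\qquad \frac1{t_i}=1-\frac{\beta_i+t_{i+1}}{\theta^2}\quad(1\le i<l).
\]
Backward induction shows that $1\le t_i<2$. Hence $\theta$ and $t_i$ determine $\beta_i+t_{i+1}$, whose integer part determines $\beta_i$, and thus also $t_{i+1}$. Moreover, $\theta$ determines $t_1$. Indeed, if $A_B$ is the adjacency matrix of $B$, then $v(x_0)/v(x_1)$ is the diagonal entry of $(\theta I-A_B)^{-1}$ at the root.

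So $\theta$ determines all the $\beta_i$, and we obtain $\binom{2a}{a}\ge4^a/(2a+1)$ distinct values. Since $a=n/9-O(1)$, this exceeds $2^{n/5}$ for large $n$.
\end{proof}

\end{document}
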